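\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\G}{\mathcal G}
\newcommand{\E}{\mathcal E}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Global convergence rates for a preconditioned inverse-operator eigensolver with random initial data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Eigensolvers based on the inverse operator are usually started from random data and run with inexact source solves, whereas their rate estimates need a good initial guess or accurate solves. We study the explicit iteration in which each solve is replaced by one sweep of a fixed symmetric positive definite preconditioner, scaled so that the preconditioned spectrum lies in $[1/\kappa,1]$. For one eigenpair, Gaussian initial data, and a time step $\tau\le\lambda_1/4$, we prove that the error in $1/\lambda_1$ after $n$ steps is $O(\log(D_*n)/(\tau n))$ with high probability. Here $D_*$ measures the dimension of the initial distribution. The constant depends only on $\kappa$, which is arbitrary, and no spectral gap, restart, or added noise is needed. For $\tau\le\lambda_1/(4\kappa)$ we obtain the sharp coefficient of the logarithm of the dimension, and a mesh-independent bound for smoothed random data in up to five space dimensions. The proof combines a monotonicity property of the adjoint linearized iteration with a dimension-free bound on the growth of curves. For $N$ eigenpairs followed by a spectral gap, starting the columns one at a time with deflation gives a block iteration that converges exponentially with high probability.
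\end{abstract}

\section{Introduction}

Electronic structure calculations spend much of their time on the lowest eigenpairs of discretized Schr\"odinger operators. Methods based on the inverse operator $\G$ are attractive for this task because their convergence rates do not deteriorate under mesh refinement. Their main expense is the source problem that must be solved whenever $\G$ is applied.

Wang and Zhou \cite{WZ} recently used $\G$ in a quasi-orthogonal evolution equation, continuing their work in \cite{WZflow,WZiter}. Their convergence theorems assume exact source solves and an initial energy below the first excited level. Their computations use random initial data instead, and the number of outer iterations hardly changes when the warm-started inner solves are made much less accurate. This raises a basic question. If each source solve is cut down to a single sweep of a preconditioner, how many steps does it take to find the lowest eigenpair from a random start?

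With exact solves the answer is classical. The component along the first eigenfunction evolves separately from the others, and with $N_g$ unknowns the error after $n$ steps is of order $(\log N_g)/n$ \cite{KW}. This argument tolerates solve errors that are small compared with the spectral gap times the initial overlap \cite{Ge,HP}. One sweep of a preconditioner makes far larger errors, and it mixes all components.

The one-sweep method is a preconditioned gradient eigensolver; see \cite{Kn} for its history. The sharp estimates for such methods \cite{AKNOZ,KN} give convergence to $\lambda_1$ once the Rayleigh quotient is below $\lambda_2$. Alimisis et al.\ \cite{AKSV} replaced this requirement by an angle condition determined by the preconditioner. Epperly, Park, and Nakatsukasa \cite{EPN} list global convergence of a preconditioned eigensolver from a generic start as an open problem. General results on gradient methods do not supply a rate. Such methods avoid strict saddle points almost surely \cite{Lee}, but they can need exponential time to do so \cite{Du}, and the general polynomial bounds add noise during the iteration \cite{Jin}.

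We prove a global rate for the one-sweep method with a fixed time step. The preconditioner is any fixed symmetric positive definite one, scaled so that the preconditioned spectrum lies in $[1/\kappa,1]$. The initial data are Gaussian, and nothing else is random. To our knowledge, no polynomial bound was known in this setting. Our results, all in exact arithmetic, are the following.
\begin{itemize}
\item For one eigenpair and $\tau\le\lambda_1/4$, the Rayleigh quotient $\lambda(u_n)$ satisfies
\[
\frac1{\lambda_1}-\frac1{\lambda(u_n)}\le\frac{C(\kappa)}{\tau n}\log\frac{D_*n}{\delta}
\]
with probability at least $1-\delta$ (Theorem \ref{thm:main}). For isotropic data $D_*=N_g$. Apart from the term $\log n$, this is the order attained with exact solves.
\item For $\tau\le\lambda_1/(4\kappa)$, we determine the sharp coefficient of the logarithm of the dimension (Theorem \ref{thm:sharp}). For smoothed random data in space dimension $d\le5$, the bound is then independent of the mesh (Corollary \ref{cor:mesh}).
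\item If $\lambda_N<\lambda_{N+1}$ and the columns are started one at a time with deflation, the block iteration converges exponentially to the first $N$ eigenfunctions with high probability (Theorem \ref{thm:block}). No source problem is solved at any stage.
\end{itemize}

The proof compares two growth rates. As long as the iteration stagnates, its derivative with respect to the initial data grows exponentially. This is the main new ingredient. It comes from a Rayleigh quotient that is monotone along the adjoint linearized iteration, much as in logarithmic convexity arguments \cite{AN}. On the other hand, the iteration can stretch a curve of initial data only at a much smaller exponential rate. We show this by adapting Yomdin's reparametrization method \cite{Yo}, together with the familiar fact that a gradient iteration moves little when it gains little energy \cite{Jin}. The two rates are compatible only if stagnation is improbable.

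Section \ref{sec:pre} fixes the setting. Section \ref{sec:it} defines the iteration and studies its linearization. Section \ref{sec:glob} proves the global rates, Section \ref{sec:many} treats many eigenpairs, and Section \ref{sec:con} discusses what remains open. Three auxiliary lemmas are proved in Appendix \ref{app}.

\section{Preliminaries}\label{sec:pre}

\subsection{Notation}

Let $\Omega\subset\mathbb R^d$ be a bounded domain, and let $X\subset H_0^1(\Omega)$ be a real finite element space of dimension $N_g\ge2$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ inner product and norm. The form
\[
a(u,v)=\int_\Omega(\nabla u^\top\nabla v+\mathcal Vuv)\,dx
\]
is assumed to be bounded and coercive on $H_0^1(\Omega)$, and $\|\cdot\|_a$ is its norm. For $U,V\in X^N$, the matrices of inner products are $\langle U,V\rangle$ and $\langle U,V\rangle_a$.

A preconditioner is an inner product $b$ on $X$ such that, for some $\kappa\ge1$,
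\begin{equation}\label{eq:prec}
\kappa^{-1}b(u,u)\le a(u,u)\le b(u,u),\qquad u\in X.
\end{equation}
Every symmetric positive definite preconditioner has this form after scaling. We abbreviate $u\cdot v=b(u,v)$ and $|u|=b(u,u)^{1/2}$. Transposes, operator norms, and operator inequalities on $X$ refer to this inner product. Define $A$, $M$, and $\G$ by
\[
Au\cdot v=a(u,v),\qquad Mu\cdot v=(u,v),\qquad \G=A^{-1}M.
\]
Then $\kappa^{-1}\le A\le1$ and $|Au|\le\|u\|_a\le|u|$. Wielandt's inequality \cite[Section 7.4]{HJ} states that
\begin{equation}\label{eq:wielandt}
|a(u,v)|\le\gamma\|u\|_a\|v\|_a\quad\text{if }u\cdot v=0,
\qquad \gamma=\frac{\kappa-1}{\kappa+1}\le1-\frac1\kappa.
\end{equation}

\subsection{Problem setting}

Let $0<\lambda_1\le\dots\le\lambda_{N_g}$ be the eigenvalues of the problem $a(u,v)=\lambda(u,v)$ for all $v\in X$. The discrete inverse operator $\G$ is self-adjoint with respect to $a$, and its eigenvalues are $\mu_j=1/\lambda_j$. Its Rayleigh quotient is
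\[
\mu(u)=1/\lambda(u)=\|u\|^2/\|u\|_a^2 .
\]
The initial datum $u_0$ is a centered Gaussian vector in $X$ with positive definite covariance $\Sigma$, so that $\mathbb E(u_0\cdot w)^2=w\cdot\Sigma w$. We measure its dimension by
\begin{equation}\label{eq:dim}
D_*=\frac{\tr\Sigma}{\lambda_{\min}(\Sigma)},\qquad
D=\max\left\{\frac{\tr\Sigma}{w\cdot\Sigma w}:\ |w|=1,\ \|w\|^2\ge\frac{\mu_1}{4\kappa^2}\right\}.
\end{equation}
Thus $1\le D\le D_*$, and both equal $N_g$ if $\Sigma=I$. If the nodal values of $u_0$ are independent standard normal variables, then $D_*$ is at most $\kappa N_g$ times the condition number of the stiffness matrix. In that case $\log D_*=O(\log(\kappa N_g))$ on quasi-uniform meshes.

\section{A preconditioned iteration}\label{sec:it}

\subsection{The scheme}

The evolution equation of \cite{WZ} is $U'=\G U-U\langle\G U,U\rangle$. The span of its solution does not depend on the matrix that multiplies $U$. We may therefore replace that matrix by
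\[
\Theta(U)=\langle U,U\rangle_a^{-1}\langle U,U\rangle,
\]
which requires no solve. One sweep of the preconditioner for the source problem $AZ=MU$, started from $U\Theta(U)$, returns $Z=U\Theta(U)+MU-AU\Theta(U)$. Using this $Z$ in place of $\G U$ in an explicit Euler step gives
\begin{equation}\label{eq:block}
U_{n+1}=U_n+\tau\bigl(MU_n-AU_n\Theta(U_n)\bigr).
\end{equation}
Each step applies the preconditioner once per column. For one column the iteration is
\begin{equation}\label{eq:it}
u_{n+1}=\Phi(u_n),\qquad \Phi(u)=u+\tau\bigl(M-\mu(u)A\bigr)u.
\end{equation}
Throughout the paper, the dimensionless time step satisfies
\begin{equation}\label{eq:step}
0<h:=\tau\mu_1\le\tfrac14 .
\end{equation}
The proofs up to and including Theorem \ref{thm:sharp} use only that $(\cdot,\cdot)$ is a nonzero positive semidefinite symmetric form with $\mu_1=\max\mu$. We need this generality in Section \ref{sec:many}.

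\subsection{Energy decay}

Along an orbit of \eqref{eq:it} with $u_0\ne0$, set
\begin{gather*}
e_k=\tau(\mu_1-\mu(u_k)),\qquad \Delta_k=e_k-e_{k+1},\qquad \E_m=\sum_{k=0}^{m-1}e_k,\\
K_k=\tau(M-\mu(u_k)A),\qquad r_k=K_ku_k,\qquad \rho_k=|r_k|/\|u_k\|_a.
\end{gather*}
Then $u_{k+1}=u_k+r_k$ and $K_{k+1}=K_k-\Delta_kA$. The first lemma shows that the error decreases and that the iterates need no normalization.

\begin{lemma}\label{lem:basic}
For every $k\ge0$,
\begin{gather}
-h\le K_k\le e_k,\qquad \lambda_{\max}(K_k)\ge e_k/\kappa,\qquad r_k\cdot u_k=0,\qquad 2\rho_k\le\min\{h,\sqrt{e_k}\},\label{eq:basic1}\\
\Delta_k=\frac{r_k\cdot(2+K_k)r_k}{\|u_{k+1}\|_a^2},\qquad \rho_k^2\le\Delta_k\le3\rho_k^2,\qquad |u_0|\le|u_k|\le2|u_0|.\label{eq:basic2}
\end{gather}
\end{lemma}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\subsection{The linearized iteration}

The derivative $J_k=\Phi'(u_k)$ and its transpose are
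\[
J_ky=(I+K_k)y-\frac{2\,r_k\cdot y}{\|u_k\|_a^2}Au_k,\qquad
J_k^\top v=(I+K_k)v-\frac{2a(u_k,v)}{\|u_k\|_a^2}r_k.
\]
Hence $J_ku_k=u_{k+1}$ and $\|J_k-I\|\le h+2\rho_k\le1/2$. Given $m$ and $w_m\ne0$ with $w_m\cdot u_m=0$, define the \emph{adjoint sequence} by $w_k=J_k^\top w_{k+1}$ for $0\le k<m$. Each $w_k$ is nonzero and satisfies $w_k\cdot u_k=0$. We monitor
\[
s_k=\frac{w_k\cdot K_kw_k}{|w_k|^2},\qquad
\sigma_k=s_k+2\rho_k^2\frac{\|w_k\|_a^2}{|w_k|^2}\ \ge\ s_k .
\]
Going backward in time, the operators $K_k$ increase, which raises $s_k$. The rank-one term in $J_k^\top$ can lower $s_k$ by an amount of the same order. The next theorem shows that the gain exceeds the loss, for every $\kappa$, if either the time step or the error is small.

\begin{theorem}\label{thm:mono}
Let $c_0=1/(4\kappa^2)$. There is $e_*\in(0,1/4]$, depending only on $\kappa$, such that every adjoint sequence has the following properties for $0\le k<m$.
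\begin{enumerate}
\item[(i)] $s_k\ge s_{k+1}-10\Delta_k$ and $|w_k|\ge|w_{k+1}|/2$.
\item[(ii)] If $h\le1/(4\kappa)$ and $s_{k+1}\ge0$, then $s_k\ge s_{k+1}+c_0\Delta_k$.
\item[(iii)] If $e_k\le e_*$ and $\sigma_{k+1}\ge0$, then $\sigma_k\ge\sigma_{k+1}+c_0\Delta_k$.
\item[(iv)] If $\sigma_{k+1}\ge0$, then $\log(|w_k|/|w_{k+1}|)\ge\log(1+\sigma_{k+1})-5\sqrt{\Delta_k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We drop the index $k$ and write $+$ for $k+1$. Let $v=w_+$ be scaled so that $|v|=1$, and set
\[
\alpha=\frac{a(u,v)}{\|u\|_a^2},\qquad \hat s=v\cdot Kv=s_++\Delta\|v\|_a^2,\qquad y=(K-\hat s)v-2\alpha r.
\]
Then $w=(1+\hat s)v+y$ and $2+\hat s+K\ge3/2$. Since $v\cdot(K-\hat s)v=0$, completing the square gives
\begin{align*}
w\cdot(K-\hat s)w&=y\cdot(2+\hat s+K)y+4(1+\hat s)\alpha\,r\cdot y\\
&\ge-4(1+\hat s)^2\alpha^2\,r\cdot(2+\hat s+K)^{-1}r.
\end{align*}
The Cauchy--Schwarz inequality gives $|\alpha||r|\le\rho$, so
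\begin{equation}\label{eq:wlow}
|w|\ge w\cdot v\ge1+\hat s-2\rho\ge\tfrac12.
\end{equation}
Next, write $u=u_+-r$ and apply \eqref{eq:wielandt} to $u_+$ and $v$. This yields $|\alpha|\le(\gamma+2\rho)\|v\|_a/\|u\|_a$. Combining these estimates, we obtain
\begin{equation}\label{eq:key}
s\ge s_++\|v\|_a^2(\Delta-\ell),\qquad
\ell=\left(\frac{(1+\hat s)(\gamma+2\rho)}{1+\hat s-2\rho}\right)^2\frac{4\,r\cdot(2+\hat s+K)^{-1}r}{\|u\|_a^2}.
\end{equation}

(i) Since $\hat s\ge-1/4$ and $2\rho\le1/4$, we have $\ell\le(15/8)^2(8/3)\rho^2\le10\Delta$. The second claim is contained in \eqref{eq:wlow}.

(ii) Here $\hat s\ge0$, and \eqref{eq:basic2} gives $\rho^2\le(1+h/2)^2\Delta/(2-h)$. Hence $\ell\le\chi^2\Delta$, where
\[
\chi=\frac{(\gamma+h)(1+h/2)}{(1-h)(1-h/2)}\le\frac{\gamma+h}{1-2h}\le1-\frac1{4\kappa}.
\]
The claim follows from \eqref{eq:key} and $\|v\|_a^2\ge1/\kappa$.

(iii) In this part, implied constants depend only on $\kappa$. From $\sigma_+\ge0$ we get $s_+\ge-2\rho_+^2\ge-e/2$, so $|\hat s|\le e$. Since $0\le e-K\le1/2$, it follows that $|(e-K)v|^2\le(e-\hat s)/2\le e$. Thus $|w-v|\le|Kv|+2\rho\le3\sqrt e$, and
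\[
\|w\|_a^2/|w|^2=\|v\|_a^2\bigl(1+O(\sqrt e)\bigr),\qquad \|u_+\|_a=\|u\|_a\bigl(1+O(\sqrt e)\bigr).
\]
The next residual is
\begin{equation}\label{eq:rplus}
r_+=(I+K)r-\Delta Au_+,\qquad |\Delta Au_+|\le3\rho^2\|u_+\|_a .
\end{equation}
Therefore, up to errors $O(\sqrt e)\rho^2$, the numbers $\Delta$, $\ell$, and $\rho_+^2$ equal
\[
\frac{r\cdot(2+K)r}{\|u\|_a^2},\qquad \frac{4\gamma^2\,r\cdot(2+K)^{-1}r}{\|u\|_a^2},\qquad \frac{|(I+K)r|^2}{\|u\|_a^2},
\]
respectively. Inserting them into \eqref{eq:key} gives
\[
\sigma-\sigma_+\ge\frac{\|v\|_a^2}{\|u\|_a^2}\Bigl(r\cdot f(K)r-O(\sqrt e)|r|^2\Bigr),
\]
where
\[
f(t)=2+t-\frac{4\gamma^2}{2+t}+2\bigl(1-(1+t)^2\bigr)
=\frac{4(1-\gamma^2)}{2+t}+t\left[\frac{4+t}{2+t}-2(2+t)\right].
\]
For $|t|\le1/4$, the bracket lies in $[-3,0]$. Since $1-\gamma^2\ge1/\kappa$, we have $f\ge16/(9\kappa)-3e$ on $[-1/4,e]$, which contains the spectrum of $K$. If $e_*$ is small enough, then $\sigma-\sigma_+\ge\rho^2/\kappa^2\ge c_0\Delta$.

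(iv) By \eqref{eq:rplus} and $\rho\le1/8$, we have $\rho_+\le\frac{10}7\rho+3\rho^2\le2\rho$. Hence $\hat s\ge\sigma_+-2\rho_+^2\ge\sigma_+-\rho$. Now \eqref{eq:wlow} gives
\[
|w|\ge(1+\sigma_+)(1-3\rho)\ge(1+\sigma_+)\exp(-5\rho),
\]
and $\rho\le\sqrt\Delta$.
\end{proof}

\section{Global convergence}\label{sec:glob}

Theorem \ref{thm:mono} bounds the derivative of $\Phi^m$ from below at each stagnating orbit. We now bound its average from above and compare the two estimates.

\subsection{Growth of curves}

When the error is at most $\bar e$, the natural time scale is $1/\bar e$ steps. The next lemma controls the iteration on this time scale, uniformly in $\bar e$. We extend all forms bilinearly to the complexification of $X$, where $|\cdot|$ denotes the Hermitian norm.

\begin{lemma}\label{lem:holo}
Let $|u_0|=1$, $q\ge1$, and $e_k\le\bar e$ with $0<\bar e\le1/4$. Set $\Lambda=\exp(10\sqrt\kappa\,q)$ and $R_0=1/(8\sqrt\kappa\Lambda)$. For $0\le i\le q/\bar e$, the map $\Phi^i$ is holomorphic in the ball $|z-u_k|<R_0$, and there
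\[
|\Phi^i(z)-u_{k+i}|\le\Lambda|z-u_k|.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

\begin{theorem}\label{thm:length}
For every $\beta>0$ there is $C=C(\kappa,\beta)$ with the following property. Let $n\ge2$, $m\ge0$, and $E\ge1$, and let $S$ be the set of nonzero initial data with $e_m\ge1/n$ and $\E_m\le E$. If $c:[0,2\pi]\to X$ is a great circle of the sphere $|u|=1$, parametrized by arclength, then
\[
\int_{\{t:\,c(t)\in S\}}\left|\frac{d}{dt}\Phi^m(c(t))\right|dt\le n^C\exp(\beta E).
\]
\end{theorem}

\begin{proof}
We use two integers $p\ge2$ and $q\ge1$ and a number $\eta\in(0,1)$. They are chosen in this order and depend only on $\kappa$ and $\beta$. Let $\Lambda$ and $R_0$ be as in Lemma \ref{lem:holo}.

\emph{Step 1: coding the orbits.} To each unit vector $u_0\in S$ we assign a word in three letters. Start from the state $(k,j)=(0,2)$ and repeat the following rule, in which $T=q2^j$.
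\begin{itemize}
\item If $e_k\le2^{-j-1}$, write $\mathsf D$ and increase $j$ by one.
\item Otherwise, if $k+T>m$, stop.
\item Otherwise, write $\mathsf Q$ if $e_k-e_{k+T}\le2^{-j}\eta^2/(4q)$ and $\mathsf A$ if not, and increase $k$ by $T$.
\end{itemize}
The word determines the sequence of states, and $1/n\le e_k\le2^{-j}$ in every state. Thus $j\le\log_2n$, and $\mathsf D$ occurs at most $\log_2n$ times. The letter $\mathsf A$ occurs at most $4q/\eta^2$ times for each $j$. During a block labeled $\mathsf Q$ the error stays above $2^{-j-2}$, so the block contributes at least $q/4$ to $\E_m$. Hence $\mathsf Q$ occurs at most $4E/q$ times, and the number of words is at most $n^C3^{4E/q}$. By \eqref{eq:basic2}, a block labeled $\mathsf Q$ also satisfies
\begin{equation}\label{eq:quiet}
|u_{k+T}-u_k|\le2\sum_{i=k}^{k+T-1}\sqrt{\Delta_i}\le2\sqrt{T(e_k-e_{k+T})}\le\eta.
\end{equation}

\emph{Step 2: regular intervals.} Fix a word, and let $W$ be the set of $t$ such that $c(t)\in S$ has this word. For an interval $\mathcal I\subset[0,2\pi]$, let $\varphi$ be the restriction of $\Phi^k\circ c$ to $\mathcal I$, reparametrized affinely by $[0,1]$. Call $\mathcal I$ \emph{regular at time $k$} if $\sup|\varphi^{(l)}|\le\eta$ for $1\le l\le p$. At time $0$, the set $W$ is covered by $\lceil2\pi/\eta\rceil$ regular intervals. We refine the cover along the word and discard intervals that miss $W$.

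Consider a state $(k,j)$ and a regular interval that meets $W$. The curve $\varphi$ stays within distance $\eta$ of a point $u_k$ to which Lemma \ref{lem:holo} applies with $\bar e=2^{-j}$. For $i\le T$, Cauchy's estimates on the ball of radius $R_0/2$ bound the first derivative of $\Phi^i$ by $2\Lambda$ and the $l$th by $\Lambda R_0(2l/R_0)^l$. For sufficiently small $\eta\le R_0/2$, the chain rule therefore gives
\begin{equation}\label{eq:chain}
\sup|(\Phi^i\circ\varphi)^{(l)}|\le2\Lambda\eta+C(p,q,\kappa)\eta^2\le3\Lambda\eta,\qquad 1\le l\le p,\quad 0\le i\le T.
\end{equation}

\emph{Step 3: refinement.} The letter $\mathsf D$ requires no refinement. For the letter $\mathsf A$, we cut the interval into $\lceil3\Lambda\rceil$ equal parts. By \eqref{eq:chain}, they are regular at time $k+T$.

For the letter $\mathsf Q$, we first cut it into $\lceil(3\Lambda)^{1/p}\rceil$ equal parts. On each part, the reparametrized curve $\psi$ at time $k+T$ satisfies $\sup|\psi^{(p)}|\le\eta$. Its Taylor polynomial $P$ of degree $p-1$ at $0$ then satisfies $\sup|(\psi-P)^{(l)}|\le\eta$ for $0\le l\le p$. By \eqref{eq:quiet}, we have $|\psi-\varphi(0)|\le2\eta$ at the points of $W$. These points therefore lie in the set where
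\[
|P-\varphi(0)|^2\le9\eta^2 .
\]
This is a scalar polynomial inequality of degree at most $2p-2$, so the set consists of at most $2p$ intervals. Reparametrize each of them by $[0,1]$. Markov's inequality, applied to $y\cdot(P-\varphi(0))$ for unit vectors $y$, bounds all derivatives of $P$ by $\eta$ times a constant depending only on $p$. The same then holds for the derivatives of $\psi$ of orders $1,\dots,p$. One more equal subdivision makes all intervals regular. In total, the letter $\mathsf Q$ multiplies the number of intervals by at most $C_p\Lambda^{1/p}$, where $C_p\ge1$ depends only on $p$.

\emph{Step 4: summation.} In the last state, $m-k<T$. By \eqref{eq:chain}, each interval contributes at most $3\Lambda\eta\le1$ to the integral. Summing over intervals and words gives the bound
\[
n^C\bigl(3C_p\Lambda^{1/p}\bigr)^{4E/q}
=n^C\exp\left(\Bigl(\frac{40\sqrt\kappa}p+\frac{4\log(3C_p)}q\Bigr)E\right).
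\]
It remains to take $p\ge80\sqrt\kappa/\beta$ and $q\ge8\log(3C_p)/\beta$.
\end{proof}

We pass from circles to Gaussian measure by the rotation argument of Maurey and Pisier \cite{Pi}.

\begin{corollary}\label{cor:prob}
Let $\beta>0$, $n\ge2$, and $0<\delta<1$. With probability at least $1-\delta$, for every $m<n$ with $e_m\ge1/n$ and every adjoint sequence with $|w_m|=1$,
\begin{equation}\label{eq:master}
\frac12\log\frac{w_0\cdot\Sigma w_0}{\tr\Sigma}\le\beta\E_m+C(\kappa,\beta)\log\frac n\delta .
\end{equation}
\end{corollary}

\begin{proof}
Let $\Gamma_m(u_0)$ be the maximum of $(w_0\cdot\Sigma w_0)^{1/2}$ over the adjoint sequences with $|w_m|=1$. Take independent copies $\xi,\xi'$ of $u_0$, and set $x(t)=\xi\cos t+\xi'\sin t$. Almost surely, $x(t)/|x(t)|$ runs once through a great circle. For each $t$, the pair $(x(t),x'(t))$ has the law of $(\xi,\xi')$.

The map $\Phi$ is homogeneous of degree one. For an adjoint sequence along the orbit of $x(t)$, we have $w_0\cdot x(t)=0$, and hence
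\[
w_m\cdot\frac d{dt}\Phi^m\Bigl(\frac{x(t)}{|x(t)|}\Bigr)=\frac{w_0\cdot x'(t)}{|x(t)|}.
\]
Condition on $x(t)$ and choose the maximizing sequence. The absolute value of the right-hand side then has mean $\sqrt{2/\pi}\,\Gamma_m(x(t))/|x(t)|$. Length does not depend on the parametrization, so Theorem \ref{thm:length} yields
\[
\mathbb E\bigl[\mathbf 1_S(u_0)\,\Gamma_m(u_0)/|u_0|\bigr]\le n^C\exp(\beta E).
\]
Apply Markov's inequality with failure probability $\delta/(2n^2)$ to each pair of integers $0\le m<n$ and $1\le E\le n$. Moreover, $|u_0|^2\le2\tr\Sigma/\delta$ with probability at least $1-\delta/2$. Taking $E=\lfloor\E_m\rfloor+1$ proves \eqref{eq:master}.
\end{proof}

\subsection{Convergence}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:prec} and \eqref{eq:step}. There is a constant $C$, depending only on $\kappa$, such that for every $n\ge2$ and $0<\delta<1$, the iteration \eqref{eq:it} with Gaussian initial data satisfies
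\[
\mu_1-\mu(u_n)\le\frac C{\tau n}\log\frac{D_*n}\delta
\]
with probability at least $1-\delta$.
\end{theorem}

\begin{proof}
Let $0<\beta\le1/4$, and work on the event of Corollary \ref{cor:prob}. We may assume $e_n\ge1/n$. Then
\begin{equation}\label{eq:log}
\sum_{k<n}\frac{\Delta_k}{e_k}\le\log\frac{e_0}{e_n}\le\log n .
\end{equation}

\emph{Step 1: stagnant steps.} Call an index $m<n$ \emph{stagnant} if $\Delta_m\le\beta e_m^2/\kappa^2$. By \eqref{eq:log},
\begin{equation}\label{eq:nonstag}
\sum_{k<n,\ k\text{ not stagnant}}e_k\le\frac{\kappa^2}\beta\log n .
\end{equation}
Let $m$ be stagnant. Let $z$ be a unit eigenvector of $K_m$ for its largest eigenvalue $\omega\ge e_m/\kappa$, and set $t=z\cdot u_m/|u_m|$. Since $\omega|t|=|z\cdot r_m|/|u_m|\le\sqrt{\Delta_m}$, we have $t^2\le\beta$. Define $w_m$ by normalizing $z-tu_m/|u_m|$. Then $w_m\cdot u_m=0$ and
\begin{equation}\label{eq:terminal}
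s_m=\omega\,\frac{1-2t^2}{1-t^2}\ge(1-2\beta)\frac{e_m}\kappa\ge\frac{e_m}{2\kappa}\ge c_0e_m.
\end{equation}
Suppose that the resulting adjoint sequence has $\sigma_k\ge0$ for $k_0<k\le m$. We use Theorem \ref{thm:mono}(iv) on this range and Theorem \ref{thm:mono}(i) before it. Since $5\sqrt{\Delta_k}\le\beta e_k+7\Delta_k/(\beta e_k)$, the estimates \eqref{eq:master} and \eqref{eq:log} give
\begin{equation}\label{eq:compare}
\sum_{k=k_0+1}^m\log(1+\sigma_k)\le k_0\log2+2\beta\E_m+\frac12\log\frac{|w_0|^2\tr\Sigma}{w_0\cdot\Sigma w_0}+C(\kappa,\beta)\log\frac n\delta.
\end{equation}

\emph{Step 2: induction over error bands.} Set
\[
c_1=\tfrac12\min\{c_0,e_*/\kappa\},\qquad \beta=c_1/4,\qquad L=\log(D_*n/\delta).
\]
Divide $(0,1/4]$ into the band $(0,e_*]$ and further bands of length at most $e_*/(40\kappa)$. Their number depends only on $\kappa$. Since $e_k$ is nonincreasing, the indices $k<n$ with $e_k$ in a given band form a range $k_0\le k<k_1$. We claim that, for each nonempty range,
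\begin{equation}\label{eq:band}
\E_{k_1}\le C(\E_{k_0}+L).
\end{equation}
If the range has no stagnant index, this follows from \eqref{eq:nonstag}. Otherwise, let $m$ be its last stagnant index. By \eqref{eq:nonstag}, we have $\E_{k_1}\le\E_m+CL$.

Let $k_0\le k\le m$. In the lowest band, \eqref{eq:terminal} and Theorem \ref{thm:mono}(iii) give $\sigma_k\ge c_0e_k$ by backward induction. In any other band, Theorem \ref{thm:mono}(i) gives
\[
\sigma_k\ge s_k\ge\frac{e_*}{2\kappa}-10(e_k-e_m)\ge\frac{e_*}{4\kappa}\ge\frac{e_*}\kappa\,e_k .
\]
In both cases $\log(1+\sigma_k)\ge c_1e_k$. All errors before time $k_0$ exceed $e_*$, so $k_0\le\E_{k_0}/e_*$. Thus \eqref{eq:compare} yields
\[
c_1(\E_m-\E_{k_0}-1)\le\frac{\E_{k_0}}{e_*}+\frac{c_1}2\E_m+CL,
\]
which proves \eqref{eq:band}. Applying \eqref{eq:band} to the bands in turn, we obtain $ne_n\le\E_n\le CL$.
\end{proof}

\begin{remark}
The constant produced by the proof is large and grows rapidly with $\kappa$. This dependence can be exchanged for inner work. There is a polynomial $P$ of degree $O(\sqrt\kappa)$, obtained from a Chebyshev polynomial, with $1/2\le tP(t)\le1$ on $[1/\kappa,1]$. The inner product $u\cdot P(A)^{-1}v$ satisfies \eqref{eq:prec} with $2$ in place of $\kappa$. With $O(\sqrt\kappa)$ sweeps per step, the constant is therefore absolute.
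\end{remark}

\begin{remark}
A fixed relative tolerance for the source solves cannot replace the assumption of a fixed preconditioner. Take $b=a$ and $\Sigma=I$, and let half of $\mu_2,\dots,\mu_{N_g}$ equal $\mu_1/2$ and half equal $\mu_1/4$. Let $v_1$ be the first eigenfunction, with $\|v_1\|_a=1$. An error $-\tau^{-1}(1+e_0)a(u_0,v_1)v_1$ in the first solve makes $u_1$ orthogonal to $v_1$, and later exact solves never recover this component. Relative to the error $\|\G u_0-\mu(u_0)u_0\|_a$ of the warm start, this error is of order $N_g^{-1/2}$ in probability.
\end{remark}

\subsection{The sharp rate and mesh independence}

For smaller time steps, the monotonicity holds along the whole orbit. This gives an explicit leading term and replaces $D_*$ by $D$.

\begin{theorem}\label{thm:sharp}
Assume \eqref{eq:prec} and $0<\tau\mu_1\le1/(4\kappa)$, and let $\zeta>0$. For every $n\ge2$ and $0<\delta<1$, with probability at least $1-\delta$,
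\[
n\log\Bigl(1+\frac\tau\kappa\bigl(\mu_1-\mu(u_n)\bigr)\Bigr)\le\frac{1+\zeta}2\log D+C(\kappa,\zeta)\log\frac n\delta .
\]
\end{theorem}

\begin{proof}
We use Step 1 of the preceding proof and again assume $e_n\ge1/n$. If no index is stagnant, \eqref{eq:nonstag} proves the claim. Otherwise, let $m$ be the last stagnant index. Then
\begin{equation}\label{eq:tail}
(n-m)e_n\le C(\kappa,\beta)\log n.
\end{equation}
By \eqref{eq:terminal} and Theorem \ref{thm:mono}(ii), we have $s_k\ge s_m$ and $s_k\ge c_0e_k$ for all $k\le m$. In particular,
\[
\tau\|w_0\|^2=s_0|w_0|^2+(h-e_0)\|w_0\|_a^2\ge c_0h|w_0|^2.
\]
Hence $w_0/|w_0|$ is admissible in the definition \eqref{eq:dim} of $D$.

Let $Z$ be the left-hand side of \eqref{eq:compare} with $k_0=0$. The two lower bounds on $s_k$ and the concavity of the logarithm give
\[
Z\ge\frac{c_0}2(\E_m-1),\qquad Z\ge(1-2\beta)\,m\log(1+e_n/\kappa).
\]
For $\beta<c_0/4$, the first inequality absorbs the term $2\beta\E_m$ in \eqref{eq:compare}. The second then yields
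\[
\Bigl(1-\frac{4\beta}{c_0}\Bigr)(1-2\beta)\,m\log(1+e_n/\kappa)\le\frac12\log D+C(\kappa,\beta)\log\frac n\delta.
\]
Choose $\beta$ small in terms of $\kappa$ and $\zeta$, and add \eqref{eq:tail}.
\end{proof}

\begin{remark}
The coefficient $1/2$ cannot be lowered. Take $b=\kappa a$, $\Sigma=I$, and $\mu_2=\dots=\mu_{N_g}=\mu_1-g$. Let $t_n$ be the ratio of the norms of the components of $u_n$ along and orthogonal to the first eigenfunction. Then
\[
e_n=\frac{\tau g}{1+t_n^2},\qquad t_{n+1}=t_n\,\frac{1+e_n/\kappa}{1-t_n^2e_n/\kappa},
\]
and $t_0$ is of order $D^{-1/2}$. Fix $\kappa$, $\tau$, $g$, and $0<\zeta<1$. For $n=\lfloor\frac{1-\zeta}2\log D/\log(1+\tau g/\kappa)\rfloor$, it follows that $t_n\to0$ and $e_n\to\tau g$ in probability as $D\to\infty$.
\end{remark}

Two applications of the preconditioner to white noise remove the dependence on the mesh.

\begin{corollary}\label{cor:mesh}
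Let $f$ be a standard Gaussian vector in $X$ with respect to the $L^2$ inner product, and let $u_0=M^2f$. Then
\[
D\le64\kappa^6\sum_{j=1}^{N_g}(\lambda_1/\lambda_j)^3.
\]
Suppose that $d\le5$ and $0<\tau\le\lambda_1/(4\kappa)$. For any family of meshes on which $\kappa$ is fixed and $\lambda_1$ is bounded, and for $n\ge2$,
\[
\mu_1-\mu(u_n)\le\frac C{\tau n}\log\frac n\delta
\]
with probability at least $1-\delta$, where $C$ is independent of the mesh.
\end{corollary}

\begin{proof}
Since $u_0\cdot w=(f,Mw)$, the covariance is $\Sigma=M^3$. By \eqref{eq:prec} and the min--max principle, the $j$th largest eigenvalue of $M$ is at most $\mu_j$. For $|w|=1$, Jensen's inequality gives $w\cdot M^3w\ge\|w\|^6$. This proves the bound on $D$. Coercivity, the min--max principle, and comparison with the Dirichlet Laplacian on a cube containing $\Omega$ give $\lambda_j\ge cj^{2/d}$. The sum is therefore uniformly bounded for $d\le5$, and Theorem \ref{thm:sharp} applies.
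\end{proof}

\section{Many eigenpairs}\label{sec:many}

Let $1\le N<N_g$, and assume that $g=\mu_N-\mu_{N+1}>0$. For $U\in X^N$ of full rank, define
\[
\varepsilon(U)=\sum_{j=1}^N\mu_j-\tr\Theta(U)\ge0.
\]
Let $\operatorname{dist}(U)^2$ be the sum of the squared sines of the principal angles, with respect to $a$, between the span of $U$ and the span of the first $N$ eigenfunctions. We write $U^\top V$ for the matrix $(u_i\cdot v_j)$. The following local estimate is of a standard kind; compare \cite{BPK}.

\begin{lemma}\label{lem:local}
Assume \eqref{eq:prec} and \eqref{eq:step}. If $U_0$ has full rank and $\varepsilon(U_0)\le g/4$, then \eqref{eq:block} is well defined for all $n$, and
\[
g\operatorname{dist}(U_n)^2\le\varepsilon(U_n)\le\Bigl(1-\frac{\tau g}{4\kappa}\Bigr)^n\varepsilon(U_0),\qquad
U_0^\top U_0\le U_n^\top U_n\le2U_0^\top U_0 .
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app}.
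\end{proof}

To reach this regime from random data, we construct the columns of $U_0=(u^{(1)},\dots,u^{(N)})$ in order. Let $P_j$ be the $a$-orthogonal projector onto the $a$-orthogonal complement of $u^{(1)},\dots,u^{(j-1)}$. Draw a new independent Gaussian vector with covariance $\Sigma$. Apply $n_0$ steps of \eqref{eq:it} with $(u,v)$ replaced by the deflated form $(P_ju,P_jv)$, and call the result $u^{(j)}$. Each step still applies the preconditioner once. Projections occur only in this starting phase.

\begin{theorem}\label{thm:block}
Assume \eqref{eq:prec}, \eqref{eq:step}, and $g>0$. There is $C=C(\kappa)$ such that, if $0<\delta<1$ and
\[
n_0\ge C\,\frac N{\tau g}\log\frac{D_*N}{\tau g\delta},
\]
then with probability at least $1-\delta$ the iterates of \eqref{eq:block} started from this $U_0$ have full rank and satisfy
\[
\operatorname{dist}(U_n)^2\le\frac{\varepsilon(U_n)}g\le\frac14\Bigl(1-\frac{\tau g}{4\kappa}\Bigr)^n\qquad\text{for all }n\ge0.
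\]
\end{theorem}

\begin{proof}
Condition on the first $j-1$ columns. The deflated form is positive semidefinite, and its largest eigenvalue relative to $a$ lies in $[\mu_j,\mu_1]$ by the min--max principle. Theorem \ref{thm:main} therefore applies to it. With probability at least $1-\delta/N$, the vector $y_j=P_ju^{(j)}$ satisfies
\[
\frac{\|y_j\|^2}{\|u^{(j)}\|_a^2}\ge\mu_j-\frac{C}{\tau n_0}\log\frac{D_*n_0N}\delta\ge\mu_j-\frac g{4N}>0.
\]
Since $\|y_j\|_a\le\|u^{(j)}\|_a$, the same lower bound holds for $\mu(y_j)$. Suppose that this occurs for all $j$. The vectors $y_j$ are then nonzero and $a$-orthogonal, and they span the same space as $U_0$. Thus $U_0$ has full rank and $\varepsilon(U_0)=\sum_j(\mu_j-\mu(y_j))\le g/4$. Lemma \ref{lem:local} completes the proof.
\end{proof}

For $N=1$, the two phases together are just the iteration \eqref{eq:it}. If $\lambda_1<\lambda_2$ and $\tau=\lambda_1/4$, it reaches $\operatorname{dist}(u_n)\le\epsilon<1$ with probability at least $1-\delta$ after
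\[
\frac{C(\kappa)}{1-\lambda_1/\lambda_2}\log\frac{D_*}{(1-\lambda_1/\lambda_2)\,\delta\epsilon}
\]
applications of the preconditioner.

\section{Conclusion}\label{sec:con}

One sweep of a fixed symmetric positive definite preconditioner per step is enough to find the lowest eigenpair from Gaussian initial data. For $\tau\le\lambda_1/4$ and fixed $\kappa$, the error bound has the order known for exact solves, with $\log(D_*n)$ in place of $\log D_*$. Deflation extends the result to many eigenpairs.

Several questions remain open. Our block result starts the columns one at a time, and its starting phase loses a factor $N$ in the number of steps per column. We have no corresponding bound for a simultaneous random start. The proof also needs a fixed linear preconditioner and a fixed time step. It does not cover the two-stage scheme of \cite{WZ}, inner conjugate gradient solves, the variable step $\tau_n=\lambda(u_n)$ of classical preconditioned inverse iteration, or LOBPCG. Finally, we do not know whether the constant in Theorem \ref{thm:main} can be taken linear in $\kappa$.

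\appendix
\section{Proofs of auxiliary lemmas}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
We drop the index $k$ and set $\theta=\tau\mu(u)=h-e$. From $0\le\tau M\le hA$ we get $-\theta A\le K\le eA$. Testing $K$ with the first eigenfunction gives $\lambda_{\max}(K)\ge e/\kappa$. The identity $r\cdot u=0$ is the definition of $\mu(u)$. Since $A\le1$ and the spectrum of $\tau\G$ lies in $[0,h]$,
\[
|r|^2\le r\cdot A^{-1}r=\|\tau\G u\|_a^2-\theta^2\|u\|_a^2\le(h\theta-\theta^2)\|u\|_a^2=\theta e\|u\|_a^2 .
\]
This proves \eqref{eq:basic1}. In particular, $\|u+r\|_a/\|u\|_a\in[7/8,9/8]$. Next,
\[
\Delta\|u+r\|_a^2=(u+r)\cdot K(u+r)=r\cdot(2+K)r,
\]
and $7/4\le2+K\le9/4$ gives $\rho^2\le\Delta\le3\rho^2$. Finally, $|u+r|^2=|u|^2+|r|^2\le(1+\Delta)|u|^2$ and $\sum_k\Delta_k\le1/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:holo}]
Consider one step at a time $i\ge k$, and drop the index. Let $z=u+y$ with $0<|y|\le1/(8\sqrt\kappa)$. Since $|u|\ge1$, we have $|y|\le\|u\|_a/8$. Hence
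\[
|a(z,z)|\ge\tfrac{47}{64}\|u\|_a^2,\qquad |Az|\le\tfrac98\|u\|_a,\qquad |Az|/|a(z,z)|\le2\sqrt\kappa .
\]
Thus $\Phi$ is holomorphic near $z$, and
\[
\Phi(z)-\Phi(u)=(I+K)y-\frac{2\,r\cdot y+y\cdot Ky}{a(z,z)}Az .
\]
Set $P=\bar e-K$ and $\nu=|P^{1/2}y|^2$. Then $0\le P\le1/2$ and $|y\cdot Ky|\le\bar e|y|^2+\nu$. Also,
\[
|(I+K)y|^2\le(1+\bar e)^2|y|^2-(1+\bar e)\nu,\qquad\text{so}\qquad |(I+K)y|\le(1+\bar e)|y|-\frac\nu{2|y|}.
\]
The negative term absorbs the contribution $2\sqrt\kappa\,\nu$ of the nonlinearity. We obtain
\[
|\Phi(z)-\Phi(u)|\le\bigl(1+2\bar e+4\sqrt\kappa\,|r|\bigr)|y| .
\]
By \eqref{eq:basic2}, we have $|r_i|\le2\sqrt{\Delta_i}$, and $\sum_{i\ge k}\Delta_i\le\bar e$. Over at most $q/\bar e$ steps, the sum of the $|r_i|$ is therefore at most $2\sqrt q$. The product of the amplification factors is at most $\exp(2q+8\sqrt{\kappa q})\le\Lambda$. By the choice of $R_0$, the condition on $|y|$ holds at each step, and the lemma follows by induction.
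\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:local}]
Consider one step from a block $U$ with $\varepsilon=\varepsilon(U)\le g/4$. The step commutes with right multiplication by invertible matrices. We may therefore assume that $U^\top AU=I$ and that $\Theta=U^\top MU$ is diagonal. Norms of blocks are Frobenius norms. Set
\[
F=\G U-U\Theta,\qquad R=\tau AF,\qquad U_+=U+R .
\]

We first estimate the gain. We have $U^\top R=0$ and
\[
R^\top R\le R^\top A^{-1}R\le\tau^2(\mu_1\Theta-\Theta^2)\le\tfrac1{64}I .
\]
Hence $H=U_+^\top AU_+$ satisfies $\frac{49}{64}I\le H\le\frac{81}{64}I$ and $\|H-I\|_{\mathrm F}\le\frac{17}8|R|$. With $Y=U^\top AR$ and $W=\tau(MR-AR\Theta)$, expansion gives
\[
\tau(U_+^\top MU_+-H\Theta)=(U+R)^\top(R+W)=2R^\top R+\tau(\Theta Y-Y\Theta)+R^\top W .
\]
Here $|W|\le h|R|$. The commutator term has trace zero and Frobenius norm at most $h|R|$. Multiply by $H^{-1}$ and take the trace, replacing $H^{-1}$ by $H^{-1}-I$ in that term. This yields
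\begin{equation}\label{eq:gain}
\tau\bigl(\varepsilon-\varepsilon(U_+)\bigr)\ge\left(\frac{128}{81}-\frac{64}{49}\cdot\frac14\cdot\frac{25}8\right)|R|^2\ge\frac12|R|^2\ge\frac{\tau^2}{2\kappa}\|F\|_a^2 .
\end{equation}

We next compare $\|F\|_a$ with $\varepsilon$, working in the inner product $a$. By interlacing, $\Theta\ge(\mu_N-\varepsilon)I$. Let $\G_{22}$ be the compression of $\G$ to the complement of the span of $U$. Ky Fan's inequality in dimension $N+1$ gives $\G_{22}\le\mu_{N+1}+\varepsilon$. Let $\Pi$ be the projector onto the first $N$ eigenfunctions, with blocks $\Pi_{ij}$ in the same decomposition. Then
\[
t:=\operatorname{dist}(U)^2=\tr(I-\Pi_{11})=\tr\Pi_{22}\ge\|\Pi_{21}\|_{\mathrm F}^2 ,
\]
and therefore
\[
\varepsilon=\tr(\G\Pi)-\tr\Theta\le-(g-2\varepsilon)t+2\|F\|_a\sqrt t\le\frac{2\|F\|_a^2}g .
\]
With \eqref{eq:gain}, this proves the contraction of $\varepsilon(U_n)$ by induction.

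Let $q_j$ be the squared $a$-norm of the projection of the $j$th $a$-normalized eigenfunction onto the span of $U$. Then
\[
\varepsilon=\sum_{j\le N}\mu_j(1-q_j)-\sum_{j>N}\mu_jq_j\ge gt .
\]
Finally, $U_+^\top U_+=U^\top U+R^\top R$ and $I\le U^\top U$. By \eqref{eq:gain},
\[
U^\top U\le U_+^\top U_+\le\bigl(1+2\tau(\varepsilon-\varepsilon(U_+))\bigr)U^\top U .
\]
These inequalities are invariant under a change of basis. The product of the factors over all steps is at most $\exp(\tau g/2)\le2$.
\end{proof}

\end{document}
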